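# A nearly cubic lower bound for constant-capacity lot-sizing with few rounds of cost evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Hoesel and Wagelmans solve the economic lot-sizing problem with constant capacities, concave production costs and linear holding costs in $O(T^3)$ time. All their evaluations of the production costs can be made in one parallel round. We prove that, if these costs are accessible only by evaluation, every randomized algorithm with $o(\log T)$ rounds needs $T^{3-o(1)}$ evaluations. For integer data bounded by $T^b$, where $b$ lies between a constant and $\log T$, we show that $\Theta(b)$ rounds are necessary and sufficient to reach $O(T^{3-\varepsilon})$ evaluations, for any fixed $0<\varepsilon<1/2$. With any number of rounds, $\Omega(T^3)$ evaluations are needed to compute the costs of all subplans, and also to solve the cyclic version of the problem. Both cubic bounds are tight.

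**Key words:** Economic lot-sizing, lower bounds, adaptivity.

**AMS Subject classification:** 90B, 68Q.

## 1 Introduction

In the economic lot-sizing problem with constant capacities, a known demand for one item must be met in each of $T$ periods. At most $C$ units can be made per period, and units may be stored for later use. The horizon starts and ends without stock. Each lot causes a set-up cost and a concave production cost, and stock causes a linear holding cost. A plan of least total cost is sought.

Florian and Klein [6] solved this problem in $O(T^4)$ time, even with concave holding costs. Van Hoesel and Wagelmans [8] obtained $O(T^3)$ for linear holding costs. They first compute the costs of all subplans and then solve a shortest path problem. They suggested that further progress might come from relations between the optimal fractional periods of closely related subplans.

Later work has extended the cubic bound to other models. Van Vyve [14] allows backlogging and multiple batches. Ou [11] and Mehiri et al. [9] give cubic or nearly cubic algorithms for piecewise linear and linear costs, respectively. Papadopoulos [12] obtains expected time $O(T^3)$ with concave production and holding costs. He uses Monge matrix searching, which Aggarwal and Park [1] had applied to uncapacitated models. We are not aware of a published superquadratic lower bound for the problem of [8].

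An algorithm for general concave costs learns about them by evaluating them. The algorithms of [6] and [8] use only lot sizes that are determined by the demands and the capacity, so they can make all evaluations at once. We ask how much can be saved by evaluating in several *rounds*, each chosen in the light of earlier answers. The number of rounds is the usual measure of parallel time in oracle models (cf. Nemirovski [10] and Balkanski and Singer [4]). It also measures the delay when an evaluation is a simulation run or a request for a quotation.

In this paper we prove the following results. The lower bounds are unconditional and allow randomization.

1. One round requires $\Omega(T^3)$ evaluations, any fixed number $r$ of rounds requires $\Omega(T^3/\log^{3r}T)$, and $o(\log T)$ rounds require $T^{3-o(1)}$.
2. For integer data bounded by $T^b$, there is an algorithm with $O(b)$ rounds of $O(T^{5/2})$ evaluations each. If $b$ lies between a constant and $\log T$, every polynomial saving over $T^3$ evaluations requires $\Omega(b)$ rounds.
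3. With concave costs, the optimal fractional periods of $\Theta(T^2)$ neighbouring subplans can be prescribed independently. Computing all subplan costs requires $\Omega(T^3)$ evaluations with any number of rounds.
4. If the initial and final stock only have to be equal, the problem itself has complexity $\Theta(T^3)$ with any number of rounds.

The first result is the main one. Its recursive scheme is borrowed from the hiding graphs of Assadi and Raz [2], Chen et al. [5] and Assadi and Sundaresan [3], which give lower bounds for streaming algorithms. Those constructions conceal paths in Ruzsa–Szemerédi graphs. We have only concave functions of one variable, and these can be closely approximated from few values. We therefore conceal linear price terms, on a sequence of separated scales.

The paper has the following structure. Section 2 fixes the notation and the model. Section 3 proves a lower bound for an auxiliary problem on chains. Section 4 derives the lower bounds for lot-sizing, and Section 5 gives the algorithm. Section 6 discusses the limits of the results.

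## 2 Preliminaries

We write $[n]=\{0,\ldots,n-1\}$. For each period $t\in\{1,\ldots,T\}$ we use:

- $d_t$, $D_t$: the demand in $t$ and the cumulative demand up to $t$;
- $x_t$, $X_t$: the production in $t$ and the cumulative production up to $t$;
- $I_t$: the stock at the end of $t$;
- $f_t$, $h_t$: the set-up cost and the unit holding cost, both nonnegative;
- $p_t$: the production cost, concave on $[0,C]$, with $p_t(0)=0$.

A plan is feasible if $0\le x_t\le C$ and $I_t=I_{t-1}+x_t-d_t\ge0$ for all $t$, and $I_0=I_T=0$. In the *cyclic* problem the last condition is replaced by $I_0=I_T$. All instances are assumed feasible. An instance has *magnitude* $W$ if $C$, $d_t$, $f_t$, $h_t$ and the values of $p_t$ at integers are integers of absolute value at most $W$.

Period $t$ is *full* if $x_t=C$ and *fractional* if $0<x_t<C$. A *subplan* $(t_1,t_2)$ is a run of periods with $I_{t_1-1}=I_{t_2}=0$ and at most one fractional period. Some vertex of the feasible region is optimal, and every vertex splits into subplans [6]. The region is a flow polyhedron, so its vertices are integral if $C$ and the demands are.

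An algorithm is given $C$ and all $d_t$, $f_t$ and $h_t$. An *evaluation* returns $p_t(x)$ for a chosen period $t$ and real $x$. The evaluations of a round may depend only on the answers of earlier rounds. We count rounds and evaluations in the worst case, and all other computation is free. A randomized algorithm must be correct with probability at least $2/3$ on every instance. We state lower bounds for finding the optimal value. An optimal plan yields this value after one more round of $T$ evaluations.

Three observations will be used repeatedly.

(a) Adding the same linear function to all $p_t$ changes the cost of every plan by the same amount. Hence the production costs in our constructions can be made nondecreasing.

(b) If $0\le\beta(z)\le\kappa$ for all integers $z$, then $\beta(z)-\kappa z^2$ has nonpositive second differences. Its linear interpolation is therefore concave, and each value of the interpolation depends on at most two values of $\beta$.

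(c) Suppose that two instances differ only in their production costs and have different answers. A correct algorithm, run on the first, must with probability at least $1/3$ make an evaluation on which they differ.

## 3 Hiding chains

A *chain* of width $n$ has nodes $0,\ldots,L$, and link $\ell$ joins nodes $\ell-1$ and $\ell$. Node $\ell$ has costs $g_\ell:[n]\to\mathbb Z$. Link $\ell$ has a positive integer *weight* $\kappa_\ell$ and a *table* $\beta_\ell:[n]^3\to\{0,\ldots,\kappa_\ell\}$. The problem is to choose labels $v_0,\ldots,v_L\in[n]$ that minimize

$$\sum_{\ell=0}^L g_\ell(v_\ell)+\sum_{\ell=1}^L\Big(n\kappa_\ell(v_\ell-v_{\ell-1})^2+\min_{\tau\in[n]}\beta_\ell(v_{\ell-1},v_\ell,\tau)\Big).\tag{1}$$

The weights are known. A *probe* returns one node cost or one table entry. A pair $(u,w)\in[n]^2$ is called a *cell* of the table.

Fix positive integers $r,k,m,T$. Put $q=2k+2$ and $n=(r+1)m$, and assume that $T\ge3q^rn$. For $0\le s\le r$ let

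$$n_s=n-sm,\qquad P_s=T^{5(r-s)},\qquad \sigma_s=T^2P_s .$$

A *message of level $s$* is a function $F:[n_s]\to\mathbb Z$ with $|F|\le P_s$. We define a random chain $G_s(F)$ with $q^s$ nodes. It will act like a single node with costs $F$, while $s$ rounds of probes reveal almost nothing about $F$.

**Construction**

The chain $G_0(F)$ is a single node with costs $F$. For $s\ge1$ we take three steps. The random choices in Steps 1 and 2 are uniform and independent.

*Step 1.* Create *joining links* $1,\ldots,q-1$ of weight $q\sigma_s$. For every cell $(u,w)$ of link $i$, draw a *key* $\rho_i(u,w)\in[\sigma_s]$ and a *position* in $[n]$. The table entry $(u,w,\tau)$ equals the key if $\tau$ is this position, and equals $\sigma_s$ otherwise.

*Step 2.* Draw *offsets* $a_1,\ldots,a_{2k}\in[m]$, and put $a_0=a_{q-1}=0$. The *track* of $v\in[n_s]$ consists of the cell $(v+a_{i-1},v+a_i)$ of each joining link $i$. Different tracks are disjoint. Define

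$$e(v)=\begin{cases}F(v)-\sum_{i=1}^{q-1}\rho_i(v+a_{i-1},v+a_i)&\text{for }0\le v<n_s,\\ \sigma_s&\text{for }n_s\le v<n_{s-1}.\end{cases}$$

*Step 3.* Let $\theta_i=a_i-a_{i-1}$ for $1\le i<q$, and $\theta_0=\theta_q=0$. For $i\in[q]$ and $v\in[n_{s-1}]$ put

$$F_i(v)=nq\sigma_s\big(2v(\theta_{i+1}-\theta_i)+\theta_i^2\big)+\begin{cases}e(v)&\text{if }i=0,\\0&\text{otherwise.}\end{cases}$$

Draw the *subchains* $G_{s-1}(F_0),\ldots,G_{s-1}(F_{q-1})$ with fresh randomness, and connect them in this order by the joining links.

Since $|\theta_i|<m\le n/2$ and $|e|\le q\sigma_s$, we have $|F_i|\le3qn^3\sigma_s\le T^3\sigma_s=P_{s-1}$. So each $F_i$ is a message of level $s-1$. The weights are not random, and all weights and node costs are bounded by $T^{5r}$ in absolute value.

**Lemma 1** *Let $Z(u,w)$ be the least cost of a labelling of $G_s(F)$ with first label $u$ and last label $w$, or $\infty$ if there is none. Then $Z(v,v)=F(v)$ for $v\in[n_s]$, and $Z(u,w)\ge qP_s$ for all other pairs.*

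**Proof.** We use induction on $s$, the case $s=0$ being clear. Links have nonnegative cost, and each subchain costs at least $-P_{s-1}$. If the end labels of some subchain are not one and the same element of $[n_{s-1}]$, the total cost is at least $qP_{s-1}-(q-1)P_{s-1}\ge qP_s$.

Otherwise, let $v_i$ be the end label of subchain $i$. We have

$$\sum_{i=0}^{q-1}2v_i(\theta_{i+1}-\theta_i)=-2\sum_{i=1}^{q-1}\theta_i(v_i-v_{i-1}).$$

Hence the least cost with these end labels is

$$e(v_0)+nq\sigma_s\sum_{i=1}^{q-1}(v_i-v_{i-1}-\theta_i)^2+\sum_{i=1}^{q-1}\rho_i(v_{i-1},v_i).$$

There are three cases.

1. If $v_0\ge n_s$, the cost is at least $\sigma_s\ge qP_s$.
2. If $v_0<n_s$ and some square is nonzero, the cost is at least $-P_s-(q-1)\sigma_s+q\sigma_s\ge qP_s$.
3. If $v_0<n_s$ and all squares vanish, then $v_i=v_0+a_i$. These labels do lie in $[n_{s-1}]$, and $v_{q-1}=v_0$. The keys cancel, and the cost is $F(v_0)$. □

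The message of $G_s(F)$ is easy to read in $s+1$ rounds. Once the messages of the subchains are known, they reveal the offsets, and one more round finds the keys on the tracks. With one round less, the joining links must be probed without knowing where the tracks are.

We say that a key is *found* if the entry holding it is probed.

**Lemma 2** *Consider $k$ tables as in Step 1, with everything fixed except their positions. If a deterministic algorithm with at most $N$ probes finds $H_j$ keys in table $j$, then $\mathbb E[H_1\cdots H_k]\le(2N/n)^k$.*

**Proof.** Perform the probes one at a time. Give a cell score $1$ if its key has been found. Otherwise give it score $\nu/n$, where $\nu$ of its entries have been probed. Let $M_j$ be the total score of table $j$ plus $2(N-N_j)/n$, where $N_j$ counts the probes made in that table so far. Then $M_j\ge0$ throughout, and $M_j\ge H_j$ at the end.

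A score changes only when a new entry is probed in a cell whose key has not been found. Such a probe succeeds with conditional probability $1/(n-\nu)$. The expected gain in score is therefore at most

$$\frac1{n-\nu}\Big(1-\frac\nu n\Big)+\frac1n=\frac2n .$$

Thus a probe changes at most one $M_j$, and does not increase it in conditional expectation. The product $M_1\cdots M_k$ is a supermartingale with initial value $(2N/n)^k$. □

The *transcript* of an algorithm is its list of probes and answers.

**Lemma 3** *Let $N\le m^3T^{-1/k}$, and let $F$ and $F'$ be messages of level $s$. For every deterministic algorithm with at most $s$ rounds and $N$ probes, the total variation distance between its transcripts on $G_s(F)$ and $G_s(F')$ is at most*

$$\eta_s=\frac{2n}T\cdot\frac{q^s-1}{q-1}.$$

**Proof.** For $s=0$ there are no probes. Let $s\ge1$ and run the algorithm on $G_s(F)$. Call the joining links $2,4,\ldots,2k$ *even*. Let $A$ be the event that, on some track, the keys of all $k$ even links are found.

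We first bound $\Pr(A)$. Condition on the offsets and on the tables of the joining links. Then $A$ is determined by the probes of the $s$ rounds, and hence by the answers of the first $s-1$ rounds. Replace the subchains, one at a time, by independent copies of $G_{s-1}(0)$. With the other subchains fixed, the first $s-1$ rounds form a deterministic algorithm on the subchain being replaced. By induction, the $q$ replacements change $\Pr(A)$ by at most $q\eta_{s-1}$.

Now remove the conditioning. After the replacements the whole chain is independent of the offsets. The cells of a given track in the even links depend on the disjoint pairs $(a_1,a_2),\ldots,(a_{2k-1},a_{2k})$. So these cells are independent, and each is uniform over $m^2$ possibilities. Given the chain, all their keys are found with probability at most $H_1\cdots H_k/m^{2k}$, where $H_j$ counts the keys found in link $2j$. There are at most $n$ tracks, and $n\ge2m$. For the original chain, Lemma 2 therefore gives

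$$\Pr(A)\le q\eta_{s-1}+n\Big(\frac{2N}{nm^2}\Big)^k\le q\eta_{s-1}+\frac nT .$$

Let $A'$ be the event that some key on a track in an even link is smaller than $2P_s$ or at least $\sigma_s-2P_s$. Then $\Pr(A')\le4nkP_s/\sigma_s\le n/T$.

An outcome of the construction consists of the offsets, keys, positions and subchains. Take an outcome outside $A\cup A'$. For each $v\in[n_s]$, choose the first even link in which the key on the track of $v$ was not found, and add $F'(v)-F(v)$ to that key. This map has the following properties.

1. The keys stay in $[\sigma_s]$. The function $e$ computed from $F'$ and the new keys equals the old one, so all $F_i$ are unchanged. Hence the new outcome is as likely under $F'$ as the old one is under $F$.
2. No probed entry changes, so the transcript is the same.
3. The map is injective, because the offsets and the transcript identify the changed keys.

Consequently, the probability of any set of transcripts under $F$ exceeds its probability under $F'$ by at most $\Pr(A\cup A')\le q\eta_{s-1}+2n/T=\eta_s$. □

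## 4 Global lower bounds

### 4.1 Implementation of a chain

Let $n\ge2$, $M=2n^2(L+1)$ and $C=3M$. The horizon consists of blocks of $n$ periods, in the order

$$\text{link block }0,\ \text{node block }0,\ \text{link block }1,\ \ldots,\ \text{node block }L,\ \text{link block }L+1.$$

For the cyclic problem the last block is omitted.

A link block has demand $C-n^2$, all of it in its last period. In node block $\ell$, each of the first $n-1$ periods has demand $1$ if $\ell$ is even, and demand $n$ if $\ell$ is odd. The last period brings the demand of the block to $C$. We label the periods of node block $\ell$ by $v\in[n]$, in such a way that the demand of the block before the period labelled $v$ is

$$\lambda_\ell(v)=\begin{cases}v&\text{for }\ell\text{ even},\\ n(n-1-v)&\text{for }\ell\text{ odd}.\end{cases}$$

A plan is *regular* if it produces exactly once in each block, and in each node block it produces $C$ units in a period entered without stock. Let $v_\ell$ be the label of that period. The stock before and after node block $\ell$ is then $\lambda_\ell(v_\ell)$, so link block $\ell$ produces

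$$C-n^2+z_\ell,\qquad\text{where } z_\ell=\lambda_\ell(v_\ell)-\lambda_{\ell-1}(v_{\ell-1}).$$

Here $\lambda_{-1}=\lambda_{L+1}=0$, except that in the cyclic problem the index $-1$ stands for $L$. Since $|z_\ell|<n^2$, every choice of labels and of one period in each link block gives a feasible regular plan.

**Example**

Let $n=2$ and $L=1$, so that $C=48$. Table 1 shows a regular plan with $(v_0,v_1)=(1,0)$. The label pairs $(0,0)$, $(1,0)$, $(0,1)$ and $(1,1)$ give middle lots of size $46$, $45$, $44$ and $43$. This lot can be made in period 5 or 6. So its size selects a cell of the table, and its period selects an entry of that cell.

Table 1: A regular plan

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| label | | | 0 | 1 | | | 1 | 0 | | |
| $d_t$ | 0 | 44 | 1 | 47 | 0 | 44 | 2 | 46 | 0 | 44 |
| $x_t$ | 0 | 45 | 0 | 48 | 45 | 0 | 0 | 48 | 0 | 42 |
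| $I_t$ | 0 | 1 | 0 | 1 | 46 | 2 | 0 | 2 | 2 | 0 |

Regularity is enforced by a *penalty* with three nonnegative parts:

- $M+1$ for every set-up;
- $1$ for every unit in stock at the end of a block;
- $2(C-x+n^2-\lambda_\ell(v))$ for a lot $x>0$ in the period labelled $v$ of node block $\ell$.

The penalty consists of set-up costs, linear production costs and linear holding costs.

**Lemma 4** *In both the ordinary and the cyclic problem, all regular plans have the same penalty. Every other feasible integral plan has a penalty that is larger by at least $1$.*

**Proof.** Let $B$ be the number of blocks. We compare each penalty with $(M+1)B+M$. Total demand is $BC-S$, where $0<S\le M<C$, so there are at least $B$ set-ups. With more than $B$ set-ups the penalty is larger.

With exactly $B$ set-ups, the unused capacity of all lots together is $S$. A block containing two or more lots therefore ends with a stock of at least $C-S>M$, and the penalty is again larger.

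In the remaining case there is one lot per block. Suppose that node block $\ell$ is entered with stock $I$ and produces $x$ in the period labelled $v$. Feasibility gives $I\ge\lambda_\ell(v)$. The lot and the stocks at the two ends of the block contribute

$$I+(I+x-C)+2(C-x+n^2-\lambda_\ell(v))=2n^2+2(I-\lambda_\ell(v))+(C-x).$$

Summing over the node blocks counts every nonzero stock at the end of a block once. The sum is an integer, is at least $M$, and equals $M$ exactly for regular plans. □

**Lemma 5** *Consider a chain of width $n\ge2$ whose weights and node costs are bounded by an integer $R$ in absolute value, and let $T\ge(2L+3)n$. There is a $T$-period instance of magnitude $T^{O(1)}R$ whose optimal value is a constant plus $C$ times the optimum of the chain. The constant and all $d_t,f_t,h_t$ depend only on $n,L,T,R$ and the weights. Every evaluation can be answered by at most two simultaneous probes.*

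**Proof.** Let $1\le\ell\le L$. The number $z=\lambda_\ell(w)-\lambda_{\ell-1}(u)$ determines the cell $(u,w)$. Write $\bar\beta_\ell(z,\tau)=\beta_\ell(u,w,\tau)$, and put $\bar\beta_\ell(z,\tau)=0$ for all other integers $z$. Give period $\tau\in[n]$ of link block $\ell$ the production cost

$$C\big(\bar\beta_\ell(z,\tau)-\kappa_\ell z^2+\kappa_\ell(C-n^2)^2\big),\qquad z=x-C+n^2,$$

for integer $x$, and interpolate linearly. This function vanishes at $x=0$ and is concave by (b). The first and last link block get no such cost.

As polynomials in $u$ and $w$, both $-z^2$ and $n(w-u)^2$ have the mixed term $-2nuw$. Hence

$$n(w-u)^2=-z^2+\varphi_\ell(u)+\psi_\ell(w)$$

for integer-valued functions $\varphi_\ell$ and $\psi_\ell$ of size $O(n^4)$. Give the period labelled $v$ in node block $\ell$ the unit production cost

$$g_\ell(v)+\kappa_\ell\psi_\ell(v)+\kappa_{\ell+1}\varphi_{\ell+1}(v),$$

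omitting the terms of links that do not exist. The cheapest regular plan with labels $v_0,\ldots,v_L$ now costs a constant plus $C$ times (1).

On every feasible plan, the costs defined so far are bounded in absolute value by an integer $U=T^{O(1)}R$ that depends only on $T$ and $R$. Add $2U+1$ times the penalty. Some optimal plan is integral, and by Lemma 4 it is regular. Finally, append periods without demand to reach length $T$, and apply (a).

An evaluation depends on at most one node cost or two table entries. □

### 4.2 A bounded number of rounds

**Theorem 1** *Let $r,k\ge1$ and $T\ge(48k)^r$ be integers. Every randomized algorithm that finds the optimal value of $T$-period instances in $r$ rounds needs more than*

$$\frac{T^{3-1/k}}{(48k)^{3r}}$$

*evaluations, even on instances of magnitude $T^{5r+O(1)}$. For $r=1$ it needs $\Omega(T^3)$ evaluations.*

**Proof.** Put $m=\lfloor T/(24k)^r\rfloor$. Since $3(r+1)q^r\le(24k)^r$, the assumption $T\ge3q^rn$ of Section 3 holds. By Lemma 1, the chains $G_r(0)$ and $G_r(1)$ of the two constant messages have optima $0$ and $1$. They have $q^r$ nodes, so Lemma 5 applies with $R=T^{5r}$.

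An algorithm with $Q$ evaluations thus gives an algorithm with $r$ rounds and $2Q$ probes whose probabilities of answering $0$ on the two random chains differ by at least $1/3$. This remains true for some fixed value of its random bits. But $\eta_r<2nq^r/(3T)\le2/9$, so Lemma 3 implies $2Q>m^3T^{-1/k}$.

Because $T/(24k)^r\ge2$, we have $m\ge\frac23T/(24k)^r\ge\frac43T/(48k)^r$. Since $(4/3)^3>2$, the first claim follows.

For $r=1$, take $n=\lfloor T/5\rfloor$ and a chain with one link of weight $1$. Draw $(u,w,\tau)$ uniformly from $[n]^3$. Let $g_0(u)=g_1(w)=0$, and let all other node costs be $n^3+2$. The table is either identically $1$, or has a single $0$ at $(u,w,\tau)$ and is $1$ elsewhere. The two optima differ, and one round probes this entry with probability at most $2Q/n^3$. By (c), $Q\ge n^3/6$. □

For fixed $r$, the choice $k=\lceil\log_2T\rceil$ gives the bound $\Omega(T^3/\log^{3r}T)$.

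For fixed $0<\varepsilon<1$, choose $k=\lceil2/\varepsilon\rceil$. Then more than $T^{3-3\varepsilon/4}$ evaluations are needed whenever

$$r\le\frac{\varepsilon\log T}{12\log(48k)}.\tag{2}$$

Hence $O(T^{3-\varepsilon})$ evaluations require $\Omega(\log T)$ rounds. As $\varepsilon$ is arbitrary, $o(\log T)$ rounds require $T^{3-o(1)}$ evaluations.

### 4.3 An unbounded number of rounds

We first consider the table of subplans that is computed in Phase 1 of [8].

**Theorem 2** *Let $T=3n$. For every map $\pi:\{1,\ldots,n\}^2\to\{n+1,\ldots,2n\}$ there is an instance with concave production costs in which $\pi(i,j)$ is the unique optimal fractional period of subplan $(n+1-i,\,2n+j)$, for all $i$ and $j$. Moreover, every randomized algorithm that computes the minimum costs of all subplans needs $\Omega(T^3)$ evaluations.*

**Proof.** Let $C=n^2+n+1$. The first $n$ periods have demand $1$, period $2n$ has demand $C$, and the last $n$ periods have demand $n$. All other demands and all set-up and holding costs are zero.

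Subplan $(n+1-i,2n+j)$ has demand $C+i+nj$. It needs one full lot and one fractional lot of size $i+nj$, and these $n^2$ sizes are distinct. It is feasible to make the full lot in the first period of the subplan and the fractional lot in any of the periods $n+1,\ldots,2n$.

Start with $p_t(x)=x(2C-x)$ at integers, for all $t$. For each $(i,j)$, lower $p_{\pi(i,j)}(i+nj)$ by $1$. The interpolated functions are concave by (b), and the first claim follows.

For the second claim, compare the unlowered instance with the $n^3$ instances in which a single value $p_t(i+nj)$ with $n<t\le2n$ is lowered. Each of them changes the cost of a subplan. An evaluation detects at most two of these changes, so (c) gives $2Q\ge n^3/3$ for an algorithm with $Q$ evaluations. □

In the cyclic problem, cubically many such values can all matter for one optimum.

**Theorem 3** *The cyclic problem with concave production costs and linear holding costs can be solved in $O(T^3)$ time, and every randomized algorithm for it needs $\Omega(T^3)$ evaluations.*

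**Proof.** As in [8], first move demand in excess of $C$ to the preceding periods, here cyclically. Subtracting the smallest stock from all stocks does not increase the cost. So some optimal plan has a period without stock, and it solves the ordinary problem on a rotation of the horizon. Phase 1 of [8], applied to two consecutive copies of the horizon, gives the subplan costs for all rotations in $O(T^3)$ time. Each of the $T$ rotations then needs one shortest path computation of $O(T^2)$ time.

For the lower bound, use the cyclic blocks of Section 4.1 with $L=2$ and $n=\lfloor T/6\rfloor$. Any extra periods get no demand, no holding cost and a prohibitive set-up cost. In a regular plan the stocks at the three node blocks are $u$, $nw$ and $u'$, with $u,w,u'\in[n]$ arbitrary. Thus

$$z_0=u-u',\qquad z_1=nw-u,\qquad z_2=u'-nw.$$

Up to additive constants, give the periods of the three link blocks the costs $-nz_0^2$, $-z_1^2$ and $-z_2^2$, interpolated between integers. The mixed terms of their sum are $2n(uu'+uw+wu')$. As in Lemma 5, unit costs in the node blocks can supply any terms in a single variable. We can therefore make the cost of a regular plan equal to a constant plus

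$$n\,(u+w+u'-n+1)^2 .$$

A large multiple of the penalty makes all other integral plans more expensive than this constant by at least $2$.

Every pair $(u,w)$ with $u+w\le n-1$ occurs in an optimal plan, in combination with every period of link block 1. This gives at least $n^3/2$ distinct pairs of a period and a lot size. Lowering the cost of one such pair by $1$ preserves concavity and lowers the optimum. By (b) and (c), an algorithm with $Q$ evaluations has $2Q\ge n^3/6$. □

## 5 Scaling algorithm

The instances that resist $r$ rounds have magnitude $T^{O(r)}$. We now show that numbers of this size are unavoidable.

As in [8], we absorb the holding costs into the production costs. Put $c_t(0)=0$ and $c_t(x)=f_t+p_t(x)+x\sum_{i\ge t}h_i$ for $x>0$. Each $c_t$ is concave, and a plan costs $\sum_tc_t(x_t)$ up to a constant. Let OPT be the minimum of this sum.

### 5.1 Lot sizes in nearly optimal plans

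Let $y$ be an optimal plan for the linear costs $x\,c_t(C)/C$, and let $Y_t$ be its cumulative production. Among such plans, choose one that minimizes $\sum_tY_t$. The next lemma is a proximity result, similar in spirit to those of Hochbaum and Shanthikumar [7] for convex costs.

**Lemma 6** *Some optimal vertex $x$ satisfies $Y_t-C<X_t<Y_t+2C$ for all $t$.*

**Proof.** Take an optimal vertex that minimizes $\sum_tX_t$, and rescale so that $C=1$. Add a sufficiently small positive multiple of $\sum_tX_t$ to the costs. Then $x$ and $y$ remain optimal for their problems, and the numbers $\gamma_t=c_t(1)$ become distinct. Note that moving production to an earlier period with spare capacity is always feasible.

Suppose that $X_t\ge Y_t+2$. Let $\{u,\ldots,v-1\}$ be the maximal run of periods around $t$ on which $X-Y\ge1$. The stock of $x$ is at least $1$ on this run, so at most one of the periods $u,\ldots,v$ is fractional in $x$. Both $\sum_{i=u}^t(x_i-y_i)$ and $\sum_{j=t+1}^v(y_j-x_j)$ exceed $1$, so each sum has at least two positive terms. Hence there are $u\le i\le t<j\le v$ with $x_i=1>y_i$ and $x_j=0<y_j$. Optimality of $y$ gives $\gamma_i>\gamma_j$. Moving the lot of $x$ from $i$ to $j$ is then feasible and cheaper, a contradiction.

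Suppose next that $X_t\le Y_t-1$. Let $\{u,\ldots,v-1\}$ be the maximal run around $t$ on which $X<Y$, and put

$$A=\{i: u\le i\le t,\ x_i<y_i\},\qquad B=\{j: t<j\le v,\ x_j>y_j\}.$$

Then $\sum_{i\in A}(1-x_i)\ge1$ and $\sum_{j\in B}x_j\ge1$. The plan $y$ has positive stock on the run, so $\gamma_i<\gamma_j$ for all $i\in A$ and $j\in B$.

For a fractional period $i$ of $x$, let $c_i^-\ge c_i^+$ be the left and right derivative of $c_i$ at $x_i$. Optimality of $x$ gives $c_i^+\ge c_j^-$ for fractional periods $i<j$. We make two changes to $x$.

1. We raise production in $A$ by a total of $1$, at a cost of at most $\gamma_i$ for some $i\in A$. If a period of $A$ has no production, we make it full. Otherwise all periods of $A$ are fractional. We make the first one, $i$, full and spread $x_i$ further units over the others. Each of these units costs at most $c_i^+\le c_i(x_i)/x_i$, so the total is at most $\gamma_i$.
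2. We lower production in $B$ by a total of $1$, saving at least $\gamma_j$ for some $j\in B$. If a period of $B$ is full, we empty it. Otherwise we empty the last one, $j$, and remove $1-x_j$ units from the others. Each of these units saves at least $c_j^-\ge(\gamma_j-c_j(x_j))/(1-x_j)$, so the total is at least $\gamma_j$.

Together the changes only move production to earlier periods. The new plan is feasible and cheaper, a contradiction. □

Let $S_t$ be the set of numbers in $(Y_t-C,Y_t+2C)$ that are congruent modulo $C$ to one of $D_0=0,D_1,\ldots,D_T$. Then $|S_t|\le3(T+1)$.

We form a multigraph on the vertices $0,\ldots,T$. Let $i<t\le j$, and let $X\in S_{t-1}$ and $X'\in S_t$ satisfy $X\equiv D_i$, $X'\equiv D_j$ and $0\le X'-X\le C$. Consider the feasible schedules for subplan $(i+1,j)$ that have $X_{t-1}=X$ and $X_t=X'$ and produce $0$ or $C$ in all periods other than $t$. If there are any, a cheapest one gives an arc from $i$ to $j$, with *period* $t$ and *lot size* $X'-X$.

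The values $c_t(C)$ determine the graph. They also determine the length of each arc, except for the term $c_t(X'-X)$. By a *path* we mean a path from $0$ to $T$. Every path is a feasible plan, and by Lemma 6 a shortest path has length OPT.

A lot size is *$\Delta$-relevant* for $t$ if an arc with period $t$ and this lot size lies on a path of length at most $\mathrm{OPT}+\Delta$. A closed interval in $(0,C)$ is *$\delta$-curved* for $t$ if, at its midpoint, $c_t$ exceeds the chord over the interval by more than $\delta$. If it is not $\delta$-curved, then by concavity the chord is within $2\delta$ of $c_t$ on the whole interval.

**Lemma 7** *Fix $t$ and $\Delta,\delta>0$. A family of disjoint $\delta$-curved intervals, each containing a $\Delta$-relevant lot size, has $O(T(1+\Delta/\delta))$ members.*

**Proof.** Write $c=c_t$. At most one interval contains $C/2$. Consider the intervals in $(0,C/2)$. For each of them choose a relevant lot size and a path that witnesses it. Record the pair $(X,X')$ of that path as an edge of a bipartite graph between $S_{t-1}$ and $S_t$.

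Let $\mu=\lceil\Delta/\delta\rceil$. At every vertex mark the $\mu+1$ edges with the largest lot sizes, or all edges if there are fewer. It suffices to show that every edge is marked.

Suppose that the edge $(X,X')$, with lot size $x$, is unmarked. Let $(X,X'+\alpha)$ and $(X-\omega,X')$ be the edges with the largest lot sizes at its two ends. Each of $[x,x+\alpha]$ and $[x,x+\omega]$ contains at least $\mu$ intervals of the family.

Take the plans of these two edges and exchange their parts after period $t$. The new lots in period $t$ are $x$ and $x+\alpha+\omega<C$, so both new plans are feasible. They cost at least OPT each, and therefore

$$c(x+\alpha)+c(x+\omega)-c(x)-c(x+\alpha+\omega)\le2\Delta.\tag{3}$$

By symmetry assume $\alpha\le\omega$. The left side of (3) equals

$$\int_x^{x+\alpha}\big(c'(\xi)-c'(\xi+\omega)\big)\,d\xi,$$

and the integrand is nonnegative. Let $[a,a+2l]\subseteq[x,x+\alpha]$ be a member of the family. Since $l\le\omega$, its left half contributes at least

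$$\int_a^{a+l}\big(c'(\xi)-c'(\xi+l)\big)\,d\xi=2c(a+l)-c(a)-c(a+2l)>2\delta .$$

So the left side of (3) exceeds $2\mu\delta\ge2\Delta$, a contradiction.

For the intervals in $(C/2,C)$, mark the smallest lot sizes instead. The exchange then gives lots $x$ and $x-\alpha-\omega>0$, and the same estimate applies to the function $\xi\mapsto c(C-\xi)$. □

### 5.2 Iterative algorithm

Let the instance have magnitude $T^b$, with $b\ge1$ and $T\ge2$. Put $\Lambda=T^{1/3}$ and $K=\lceil T^{1/12}\rceil$. The algorithm maintains a set of *live* arcs that contains every shortest path. For each live arc it keeps an estimate of the length, with error at most $E$. The estimates are refined by chords, as in sandwich algorithms (cf. Rote [13]).

**Initialization**

In one round, evaluate $c_t(C)$ for all $t$, and evaluate $c_t$ at $(D_j-D_i)\bmod C$ for all $i<t\le j$ with $j-i\le T^{2/3}$. This takes $O(T^{7/3})$ evaluations. Build the graph and let all arcs be live.

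Call an arc *open* if its lot is fractional and $j-i>T^{2/3}$. All other lengths are now known exactly, and a path has at most $\Lambda$ open arcs. Estimate each unknown term by $0$, and let $E=T^{O(b)}$ be an upper bound on the absolute values of these terms.

**Iterations**

While $2\Lambda E\ge1$, perform the following two steps and then replace $E$ by $E/K$.

*Step 1.* Compute the least estimated length $\hat Z$ of a live path. Keep only the arcs that lie on a live path of estimated length at most $\hat Z+2\Lambda E$.

*Step 2.* Let $\delta=E/(2K)$. For each $t$, form one group from the sorted distinct lot sizes of the live open arcs with period $t$. As long as groups remain, process all of them, for all periods, in one round. For each group, evaluate $c_t$ at the ends and the midpoint of the interval that it spans.

- If the interval is not $\delta$-curved, use the chord to estimate $c_t$ on the group, and discard the group.
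- Otherwise, split the group into at most $K$ consecutive groups, as evenly as possible.

On termination, return a live path of least estimated length.

**Theorem 4** *An optimal plan for an instance of magnitude $T^b$, $b\ge1$, can be found deterministically in $O(b)$ rounds of $O(T^{5/2})$ evaluations each.*

**Proof.** The estimated length of a live path has error at most $\Lambda E$, so $|\hat Z-\mathrm{OPT}|\le\Lambda E$. Hence Step 1 keeps every shortest path. Every arc that it keeps lies on a path of true length at most $\mathrm{OPT}+4\Lambda E$.

Step 2 produces estimates with error at most $2\delta=E/K$. An initial group has at most $T^2\le K^{24}$ members, and a group with one member is discarded. So the step takes at most 25 rounds.

In each round, the groups of one period span disjoint intervals. By Lemma 7 with $\Delta=4\Lambda E$, only $O(T\Lambda K)$ of them are split. Every round therefore has $O(T\Lambda K^2)$ groups per period, and makes $O(T^2\Lambda K^2)=O(T^{5/2})$ evaluations.

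After $O(b)$ iterations we have $2\Lambda E<1$. The returned path then has length less than $\mathrm{OPT}+1$. All lengths are integers, so it is optimal. □

**Corollary** *Fix $0<\varepsilon<1/2$. There is a constant $b_0$ such that, for $b_0\le b\le\log T$ and large $T$, the number of rounds necessary and sufficient to solve instances of magnitude $T^b$ with $O(T^{3-\varepsilon})$ evaluations is $\Theta(b)$.*

**Proof.** Theorem 4 uses $O(b)$ rounds and $O(T^{5/2}\log T)$ evaluations in total. For the lower bound, apply Theorem 1 with $k=\lceil2/\varepsilon\rceil$ and the largest $r$ that satisfies both (2) and $5r+O(1)\le b$. This $r$ is $\Omega(b)$. □

## 6 Concluding remarks

For general concave production costs, the algorithm of van Hoesel and Wagelmans is optimal among one-round algorithms, and its exponent is optimal among algorithms with $o(\log T)$ rounds. Its first phase is optimal whatever the number of rounds, and so is its extension to the cyclic problem. By Theorem 2, a faster method cannot compute the whole table of subplans.

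The results have three limitations. First, Theorem 1 does not exclude a faster sequential algorithm for the problem with $I_0=I_T=0$. Indeed, Theorem 4 shows that the restriction on rounds cannot be dropped for data of moderate size. Second, the lower bounds need nonlinear production costs, because a linear function is determined by one evaluation. Third, Theorem 4 counts evaluations only. Its other computations are polynomial in $T$ and $b$, but we do not claim that they are subcubic.

We have not determined whether $O(\log T)$ rounds allow $O(T^{3-\varepsilon})$ evaluations, for some $\varepsilon>0$, when the numbers are arbitrarily large.
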